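# Client Drift and the Exact Range of the Multiplier Bootstrap for Federated Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much local training the multiplier bootstrap can tolerate in heterogeneous federated stochastic approximation. With step size of order $t^{-\gamma_\eta}$ and about $t^{\gamma_H}$ local steps in round $t$, the known guarantee for the last iterate requires $\gamma_H<\gamma_\eta/2$, so that client drift is smaller than the noise. We show that suitable multipliers reproduce the drift together with the noise. Keeping one round at random from each consecutive pair, and doubling its step size, gives a valid bootstrap for all $\gamma_H<3\gamma_\eta/4$, for linear and smooth nonlinear problems. We also prove that this choice is optimal. On one fixed linear problem, no bounded nonnegative multipliers are consistent when $\gamma_H\ge3\gamma_\eta/4$, whatever their dependence across rounds, local steps and agents. For $0<\gamma_H<3\gamma_\eta/4$, none attain a better polynomial rate.

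## 1 Introduction

Federated Averaging (FedAvg) [McMahan et al., 2017] saves communication by letting each agent take many local steps between aggregations. When the agents are heterogeneous, these steps create a bias known as client drift [Karimireddy et al., 2020]. With step size $\eta_t$, $H_t$ local steps and $N$ agents, the last iterate has bias of order $\eta_tH_t$ and standard deviation of order $\sqrt{\eta_t/N}$. Confidence sets must account for both.

The online multiplier bootstrap [Fang et al., 2018] builds confidence sets by rerunning the algorithm with randomly weighted updates. To our knowledge, the strongest guarantee for the last federated iterate is that of Levin et al. [2026, Theorem 4], for linear stochastic approximation (FedLSA). For $\eta_t\asymp t^{-\gamma_\eta}$ and $H_t\asymp t^{\gamma_H}$, they bound the bootstrap error, up to logarithms, by
$$
t^{-\gamma_\eta/2}+\sqrt N\,t^{-(\gamma_\eta-2\gamma_H)/2}. \tag{1}
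$$
The second term is the ratio of drift to noise. They also observe that the dependence between multipliers matters: independent weights across agents can give the wrong covariance, and shared weights repair it.

This raises a question. *Can the dependence between multipliers be chosen so that the bootstrap also reproduces the client drift, and how much drift can it reproduce?* We answer it as follows.

- We give multipliers that reproduce the drift to first order (Theorem 1). Up to an arbitrarily small loss in the exponent, the bootstrap error is at most
$$
t^{-(\gamma_\eta-\gamma_H)/2}+\sqrt N\,t^{-(3\gamma_\eta-4\gamma_H)/2}. \tag{2}
$$
This is polynomially smaller than (1) for every $\gamma_H>0$. It tends to zero in a range where the bias dominates the noise, and it holds for nonlinear problems.
- We prove a matching lower bound for all bounded nonnegative multipliers, with arbitrary dependence (Theorem 2). The threshold $\gamma_H=3\gamma_\eta/4$ and both exponents in (2) are therefore limits of the multiplier bootstrap itself.
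- We show that multipliers uncorrelated across local steps cannot improve the second term of (1). The gain thus requires different multipliers, and cannot come from a finer analysis of the existing ones.

**Notations and definitions.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|X\|_q=\mathbb E^{1/q}\|X\|^q$, and $\mathbb E_c[a_c]=N^{-1}\sum_{c=1}^Na_c$. The convex distance is $\mathsf d_{\mathsf C}(X,Y)=\sup_{\mathcal B}|\mathbb P(X\in\mathcal B)-\mathbb P(Y\in\mathcal B)|$, where $\mathcal B$ ranges over convex Borel sets. The letter $C$ denotes constants that may change between lines. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when $x\lesssim y\lesssim x$. Finally, $O_q(x)$ denotes a random vector whose $L^q$ norm is $\lesssim x$ for each fixed $q\ge2$.

## 2 Related Work

**Federated stochastic approximation.** Mangold et al. [2024] quantify the heterogeneity bias of FedLSA, and Mangold et al. [2025] give its first-order expansion for constant-step FedAvg. The bias can be reduced with control variates [Karimireddy et al., 2020; Mangold et al., 2024] or by Richardson–Romberg extrapolation [Dieuleveut et al., 2020; Mangold et al., 2025]. Extrapolation uses the fact that doubling the step size doubles the leading bias. We use the same fact, but leave both the estimator and the bootstrap interval formula unchanged.

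**Statistical inference.** Li et al. [2022] and Gu and Chen [2024] develop asymptotic inference for time-averaged local SGD. Bonnerjee et al. [2025] give Gaussian approximation rates with a constant number of local steps. The closest work is Levin et al. [2026]. Like theirs, our upper bound compares the real and bootstrap laws through a Gaussian, following Spokoiny and Zhilova [2015] and Samsonov et al. [2024]. Their lower bound concerns approximation with the limiting covariance. Li et al. [2026] prove an impossibility result for moment-based calibration in homogeneous decentralized SGD. We know of no earlier lower bound over all multiplier laws for FedAvg.

**Half-sampling.** Choosing one unit from each pair is classical in survey sampling [McCarthy, 1969], and half-sample bias estimates go back to Quenouille [1949]. Weights in $\{0,2\}$ are studied by Owen and Eckles [2012]. Liu et al. [2023] bootstrap SGD over blocks to handle dependent data. That a bootstrap can reproduce a first-order bias is known in other settings, such as panel models [Higgins and Jochmans, 2024].

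## 3 Federated Stochastic Approximation Setting

Agent $c$ observes a random field $F_c(\theta,Z)$ on $\mathbb R^d$, where $Z\sim\pi_c$. Its mean is $f_c(\theta)$. The target $\theta_\star$ is a zero of $f=\mathbb E_c[f_c]$.

**A1.** There are $a,L>0$ such that $\langle f(\theta),\theta-\theta_\star\rangle\ge4a\|\theta-\theta_\star\|^2$ for all $\theta$, and all maps $F_c(\cdot,z)$ and $\nabla f_c$ are $L$-Lipschitz.

**A2.** The observations $Z^c_{s,h}\sim\pi_c$ are independent, and $\max_c\|F_c(\theta_\star,Z^c_{1,1})\|_q<\infty$ for every $q$. The matrix $\Sigma_*=\mathbb E_c[\operatorname{Cov}F_c(\theta_\star,Z^c_{1,1})]$ is positive definite.

**S1.** We have $\eta_t=\eta_0(1+t)^{-\gamma_\eta}$ and $H_t=\lceil H_0(1+t)^{\gamma_H}\rceil$, with $\eta_0>0$, $H_0\ge1$, $\gamma_H\ge0$ and $\gamma=\gamma_\eta-\gamma_H\in(0,1)$.

Conditions A1 and A2 hold for FedLSA under the assumptions of Levin et al. [2026]. We do not require $\gamma_\eta<1$. Set
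$$
\delta_t=\eta_tH_t,\qquad \sigma_t=\sqrt{\eta_t/N},\qquad r_t=\sqrt{\delta_t}+\delta_t^2/\sigma_t .
$$
Thus $\delta_t$ is the scale of the drift, $\sigma_t$ is the scale of the noise, and $r_t$ has the order (2).

**Weighted FedAvg.** For an array $w=(w^c_{s,h})$, start from a deterministic $\theta^w_0=\theta_0$. In round $s$, set $\theta^{w,c}_{s,0}=\theta^w_{s-1}$ and
$$
\theta^{w,c}_{s,h}=\theta^{w,c}_{s,h-1}-\eta_sw^c_{s,h}F_c(\theta^{w,c}_{s,h-1},Z^c_{s,h})\quad(1\le h\le H_s),\qquad \theta^w_s=\mathbb E_c[\theta^{w,c}_{s,H_s}].
$$
The constant array $w=\mathbf 1$ gives the FedAvg iterate $\theta_t$. A random array independent of the data gives a bootstrap iterate $\theta^{\mathsf b}_t$. With $\mathbb P^{\mathsf b}$ and $\mathbb E^{\mathsf b}$ denoting conditioning on the data, the *bootstrap error* is
$$
\mathsf d_t=\sup_{\mathcal B\text{ convex}}\big|\mathbb P^{\mathsf b}(\theta^{\mathsf b}_t-\theta_t\in\mathcal B)-\mathbb P(\theta_t-\theta_\star\in\mathcal B)\big| .
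$$
In Sections 4 and 5, constants depend on $d$, $\|\theta_0-\theta_\star\|$, the quantities in A1, A2 and S1, and the exponents $p,q,\epsilon$. They do not otherwise depend on $t$ or $N$.

## 4 Moment Bounds and Error Decomposition

Call a sequence $(w_s)$ *paired* if each $(w_{2k-1},w_{2k})$ equals $(1,1)$, $(2,0)$ or $(0,2)$. It defines the array $w^c_{s,h}=w_s$. This class contains FedAvg and all our bootstrap runs, so one analysis covers both.

**Lemma 1.** *Assume A1, A2 and S1. Uniformly over paired sequences, $\theta^w_t-\theta_\star=O_q(\sigma_t+\delta_t)$.*

To identify the leading terms, put $A_c=\nabla f_c(\theta_\star)$, $A=\mathbb E_c[A_c]$ and
$$
\beta=\tfrac12\mathbb E_c[A_cf_c(\theta_\star)],\qquad \kappa_s=\eta_s^2H_s(H_s-1),\qquad S_s=\eta_s\sum_{h=1}^{H_s}\mathbb E_c\big[F_c(\theta_\star,Z^c_{s,h})-f_c(\theta_\star)\big].
$$
Here $\kappa_s\beta$ is the leading drift of round $s$, and $S_s$ is its leading noise. With $n=\lfloor t/2\rfloor$, let
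$$
\mathcal K_t=\{k:n/2<k\le n\},\qquad P_k=\prod_{i=k+1}^n\big(\mathrm I-(\delta_{2i-1}+\delta_{2i})A\big).
$$

**Proposition 1.** *Assume A1, A2 and S1. Uniformly over paired sequences,*
$$
\theta^w_t-\theta_\star=\sum_{k\in\mathcal K_t}P_k\Big\{\frac{w_{2k-1}^2+w_{2k}^2}{2}(\kappa_{2k-1}+\kappa_{2k})\beta-w_{2k-1}S_{2k-1}-w_{2k}S_{2k}\Big\}+O_q(\sigma_tr_t).
$$

Both results are proved in Appendix A. The noise is linear in the weights, while the drift is quadratic in them.

## 5 Multiplier Bootstrap with Paired Rounds

Let $\xi_k$ be independent uniform signs, shared by all agents, and set
$$
w_{2k-1}=1+\xi_k,\qquad w_{2k}=1-\xi_k. \tag{3}
$$
Each bootstrap run skips one round of every pair and doubles the step size in the other. It is online and costs about half as much as a full run.

### 5.1 Bootstrap decomposition

Define
$$
b_t=\sum_{k\in\mathcal K_t}(\kappa_{2k-1}+\kappa_{2k})P_k\beta,\qquad X_k=P_k(S_{2k-1}+S_{2k}),\qquad Y_k=P_k(S_{2k-1}-S_{2k}).
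$$
The coefficient $(w_{2k-1}^2+w_{2k}^2)/2$ equals $1$ for FedAvg and $2$ under (3). Applying Proposition 1 to both runs and subtracting gives
$$
\begin{aligned}
\theta_t-\theta_\star&=b_t-\sum_{k\in\mathcal K_t}X_k+O_q(\sigma_tr_t),\\
\theta^{\mathsf b}_t-\theta_t&=b_t-\sum_{k\in\mathcal K_t}\xi_kY_k+O_q(\sigma_tr_t).
\end{aligned} \tag{4}
$$
The same bias appears in both lines, and $\operatorname{Cov}X_k=\operatorname{Cov}Y_k$.

The reason is that a weight with mean one and variance one has $\mathbb Ew^2=2$. Once the weight is held fixed over a round, the variance that calibrates the noise also calibrates the drift. The choice (3) further makes the sum of the weights and the sum of their squares deterministic in each pair, so the leading drift adds no spurious variance. In contrast, mean-one weights drawn independently at every local step give $\mathbb E^{\mathsf b}\theta^{\mathsf b}_t=\theta_t$ in any linear problem.

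### 5.2 Bootstrap validity

Let $\Sigma_t=\sigma_t^{-2}\sum_{k\in\mathcal K_t}\operatorname{Cov}X_k$ and $G_t\sim\mathcal N(b_t,\sigma_t^2\Sigma_t)$. Write $\mathsf d^{\mathsf b}_{\mathsf C}$ for the convex distance under $\mathbb P^{\mathsf b}$.

**Theorem 1 (Bootstrap validity).** *Assume A1, A2 and S1, and use the multipliers (3). For all $p\ge2$ and $\epsilon\in(0,1)$,*
$$
\|\mathsf d_t\|_p\le\mathsf d_{\mathsf C}(\theta_t-\theta_\star,G_t)+\big\|\mathsf d^{\mathsf b}_{\mathsf C}(\theta^{\mathsf b}_t-\theta_t,G_t)\big\|_p\lesssim r_t^{1-\epsilon}.
$$

**Corollary 1.** *Under the same assumptions, let $u$ be a unit vector and let $\hat q_\alpha$ be the conditional $\alpha$-quantile of $u^\top(\theta^{\mathsf b}_t-\theta_t)$. The interval*
$$
\big[u^\top\theta_t-\hat q_{1-\alpha/2},\ u^\top\theta_t-\hat q_{\alpha/2}\big]
$$
*contains $u^\top\theta_\star$ with probability $1-\alpha+O(r_t^{1-\epsilon})$. If $r_t\to0$, its length is $O_{\mathbb P}(\sigma_t)$.*

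The proofs are in Appendix B.

**Discussion.** Validity holds when $N\eta_t^3H_t^4\to0$, whereas (1) requires $N\eta_tH_t^2\to0$. For the schedule $(\gamma_\eta,\gamma_H)=(0.6,0.2)$ simulated by Levin et al. [2026], the error exponent rises from $0.1$ to $0.2$.

The wider range also saves communication. For fixed $N$, an interval of length $\ell$ takes about $\ell^{-2/\gamma_\eta}$ rounds. Under S1, the condition $\gamma_H<\gamma_\eta/2$ forces $\gamma_\eta<2$, hence more than $\ell^{-1}$ rounds. Theorem 1 allows any $\gamma_\eta<4$, hence $\ell^{-1/2-\epsilon}$ rounds.

## 6 Lower Bounds for All Multipliers

Fix $N\ge2$ and $W\ge2\sup_s\delta_s$. Call a random array *admissible* if it is independent of the data and, almost surely,
$$
w^c_{s,h}\ge0,\qquad \eta_s\sum_{h=1}^{H_s}w^c_{s,h}\le W\quad\text{for all }s,c.
$$
Every uniformly bounded nonnegative array is admissible for some $W$. No means, variances or independence relations are prescribed. The law may depend on the horizon $t$ and on the problem.

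### 6.1 A hard linear problem

Let $\phi(V)=(V^\nu)_{1\le|\nu|\le4}\in\mathbb R^{34}$ list the monomials of degrees one to four in $V\in\mathbb R^3$. Give agent $c$ the flow
$$
\dot V_i=-iV_i+\rho_c,\qquad i=1,2,3. \tag{5}
$$
As in Carleman's [1932] linearization, $x=\phi(V)$ solves a linear equation,
$$
\dot x=-B_cx+\rho_c\iota,\qquad B_c=\Lambda-\rho_cD. \tag{6}
$$
Here $\Lambda=\operatorname{diag}(\nu_1+2\nu_2+3\nu_3)$ and $\iota_\nu=\mathbb 1\{|\nu|=1\}$. The matrix $D$ is given by $(Dx)_\nu=\sum_i\nu_ix_{\nu-e_i}$ for $|\nu|\ge2$, and $(Dx)_\nu=0$ for $|\nu|=1$. Fix numbers $\rho_c$ with
$$
\mathbb E_c[\rho_c]=0,\qquad \rho^2:=\mathbb E_c[\rho_c^2]>0,\qquad |\rho_c|\le\min\{1,1/(4\|D\|)\}.
$$
For $\theta=(y,x)\in\mathbb R\times\mathbb R^{34}$ and standard Gaussian $Z=(Z',Z'')$, set
$$
F_c(\theta,Z)=\mu\Big(\frac{y-Z'}{16},\ B_cx-\rho_c\iota-Z''\Big),\qquad \mu=\frac1{400W},\qquad\theta_0=0. \tag{7}
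$$
This problem satisfies A1 and A2 with $\theta_\star=0$.

### 6.2 The exact range and rate

**Theorem 2.** *Assume S1 with $\gamma_H>0$, and consider problem (7). Infima below are over all admissible arrays, and constants may depend on the problem and the schedule.*

*(a) For all large $t$, $\ \inf\|\mathsf d_t\|_2\gtrsim\min\{1,r_t\}$.*

*(b) If $\gamma_H>3\gamma_\eta/4$, then $\inf\mathbb E\,\mathsf d_t\to1$. This also holds for bounded noise, with $Z$ uniform on $[-\sqrt3,\sqrt3]^{35}$.*

*(c) Suppose admissible multipliers have mean one and uniformly bounded variances, and are uncorrelated across $h$ for each $(s,c)$. Then $\liminf_t\mathbb E\,\mathsf d_t/\min\{1,\delta_t/\sqrt{\eta_t}\}>0$.*

Combining Theorems 1 and 2(a) gives the answer to our question.

**Corollary 2.** *In the setting of Theorem 2, admissible multipliers with $\mathsf d_t\to0$ in probability exist if and only if $\gamma_H<3\gamma_\eta/4$. In that range,*
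$$
\inf\|\mathsf d_t\|_2=t^{-\frac12\min\{\gamma_\eta-\gamma_H,\ 3\gamma_\eta-4\gamma_H\}+o(1)},
$$
*and the multipliers (3) attain this rate.*

**Proof sketch.** A valid bootstrap run must have twice the bias of FedAvg. In problem (7), averaging parameters corresponds to mixing laws of $V$. Up to noise and discretization error, every weighted run therefore outputs the moments of a probability law.

For FedAvg this law is nearly Gaussian. A suitable quadratic form of $V$ has first two moments $3\varsigma$ and $15\varsigma^2$, where $\varsigma\asymp\delta_t$. Doubling the bias would require a law with moments $6\varsigma$ and $30\varsigma^2$. No such law exists, because $30<6^2$. Every run thus misses by order $\delta_t^2$, which gives the second term of $r_t$.

For the first term, we show that matching the first-order drift requires the total weight of a round to fluctuate. Only about $1/\delta_t$ rounds matter, so these fluctuations leave a sampling error of order $\sqrt{\delta_t}$ in the bootstrap law. The full proof is in Appendix C.

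## 7 Conclusion

We showed that the multiplier bootstrap can reproduce client drift to first order, and that in general it cannot do so to second order. This fixes its range of validity at $\gamma_H<3\gamma_\eta/4$ and, for $\gamma_H>0$, its optimal rate up to a factor $t^{o(1)}$. Half-sampling of paired rounds attains both. The lower bound concerns nonnegative reweightings and the statistic $\theta^{\mathsf b}_t-\theta_t$. It does not restrict procedures that estimate Jacobians, extrapolate between runs, or change the estimator.

# Appendix

The published inequalities (T1)–(T5) that we use are stated in Appendix D. We also use two consequences of S1 repeatedly. First, $\eta_s\asymp\eta_t$ and $H_s\asymp H_t$ for $t/4\le s\le t$. Second, $t\delta_t\asymp t^{1-\gamma}$, so $e^{-t\delta_t/C}$ decays faster than every power of $t$.

## A Proofs for Moment Bounds

Translate so that $\theta_\star=0$, and fix a paired sequence.

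### A.1 Expansion of one round

Consider round $s$ started at a deterministic point $x$, and drop the index $s$. Write $\alpha=w\eta$ and $m=1+\|x\|$. Let $x^c_h$ be the local iterates and $x^+$ the output of the round. We have
$$
\|F_c(y,Z)\|\le\|F_c(0,Z)\|+L\|x\|+L\|y-x\|,
$$
and $\alpha H\le2\delta\le C$. Gronwall's inequality therefore gives
$$
x^c_h-x=O_q(\delta m),\qquad x^c_h=O_q(\|x\|+\delta). \tag{8}
$$
Put $\zeta^c_h=F_c(x^c_{h-1},Z^c_h)-f_c(x^c_{h-1})$ and $\varepsilon^c_h=F_c(0,Z^c_h)-f_c(0)$. Both are martingale differences in the lexicographic order of $(c,h)$. By (8), $\zeta^c_h=O_q(m)$ and $\zeta^c_h-\varepsilon^c_h=O_q(\|x\|+\delta)$. Moreover,
$$
x^+=x-\alpha\sum_{h=0}^{H-1}\mathbb E_c[f_c(x^c_h)]-\alpha\sum_{h=1}^H\mathbb E_c[\zeta^c_h]. \tag{9}
$$
Since $\eta\sqrt{H/N}=\sqrt\delta\,\sigma$, (T1) shows that the last term is $O_q(\sqrt\delta\,\sigma m)$.

### A.2 Proof of Lemma 1

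Let $U_s=\|\theta^w_s\|_q$. If $w_s=0$, then $U_s=U_{s-1}$. Suppose $w_s\in\{1,2\}$. By (8),
$$
\alpha\sum_{h=0}^{H-1}\mathbb E_c[f_c(x^c_h)]=w\delta f(x)+O_q(\delta^2m).
$$
For small $\delta$, A1 gives $\|x-w\delta f(x)\|^2\le(1-4a\delta)\|x\|^2$. Apply (T1) to the last term of (9), and Minkowski's inequality to the remainder. This yields
$$
U_s\le\big\{(1-4a\delta_s)U_{s-1}^2+C\delta_s\sigma_s^2(1+U_{s-1})^2\big\}^{1/2}+C\delta_s^2(1+U_{s-1}).
$$
Square this using $(y+z)^2\le(1+a\delta_s)y^2+(1+1/(a\delta_s))z^2$. Since $\sigma_s^2+\delta_s^2\to0$ uniformly in $N$, there is a constant $s_0$ such that
$$
U_s^2\le(1-2a\delta_s)U_{s-1}^2+C\delta_s(\sigma_s^2+\delta_s^2),\qquad s\ge s_0.
$$
Together with (8) for the first $s_0$ rounds, this shows that $\sup_sU_s\le C$. Now unroll the recursion over $t/2<s\le t$. Each pair contains a round with $w_s\ne0$, so
$$
U_t^2\lesssim e^{-t\delta_t/C}+\sigma_t^2+\delta_t^2\lesssim\sigma_t^2+\delta_t^2.\qquad\square
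$$

### A.3 Proof of Proposition 1

**One round.** Return to the notation of A.1. Taylor's formula and (8) give
$$
\begin{aligned}
f_c(x^c_h)&=f_c(x)+A_c(x^c_h-x)+O_q\big(\delta m(\|x\|+\delta)\big),\\
x^c_h-x&=-\alpha hf_c(0)-\alpha\sum_{j\le h}\zeta^c_j+O_q\big(\delta(\|x\|+\delta)\big).
\end{aligned}
$$
Average over agents. Use $\|f(x)-Ax\|\le L\|x\|^2$, and apply (T1) to $\alpha\sum_{j\le h}\mathbb E_c[A_c\zeta^c_j]$. We obtain
$$
\mathbb E_c[f_c(x^c_h)]=Ax-2\alpha h\beta+O_q\big(\|x\|^2+\delta m(\|x\|+\delta)+\sqrt\delta\,\sigma m\big).
$$
Now integrate over $x=\theta^w_{s-1}$. By Lemma 1 and $\sigma\le\sqrt\delta$, the error is $O_q(\sqrt\delta\,\sigma+\delta^2)=O_q(\sigma r)$. Substitution in (9) gives
$$
\theta^w_s=(\mathrm I-w_s\delta_sA)\theta^w_{s-1}+w_s^2\kappa_s\beta-w_sS_s+M_s+O_q(\delta_s\sigma_sr_s). \tag{10}
$$
Here $M_s=-\alpha\sum_h\mathbb E_c[\zeta^c_h-\varepsilon^c_h]$ is a martingale difference across rounds. By (T1),
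$$
S_s=O_q(\sqrt{\delta_s}\,\sigma_s),\qquad M_s=O_q\big(\sqrt{\delta_s}\,\sigma_s(\sigma_s+\delta_s)\big)=O_q(\sqrt{\delta_s}\,\sigma_sr_s).
$$
In particular,
$$
\theta^w_s-\theta^w_{s-1}=O_q(\sigma_sr_s). \tag{11}
$$
By (11), it suffices to treat even $t$. Bounded $t$ is absorbed in the constant.

**One pair.** From now on, $\delta,\sigma,r$ denote the values at time $t$. Let $k\in\mathcal K_t$. Add (10) for rounds $2k-1$ and $2k$. In the term containing $A\theta^w_{2k-1}$, replace $\theta^w_{2k-1}$ by $\theta^w_{2k-2}$. By (11), this costs $O_q(\delta\sigma r)$. Next set
$$
\chi_k=H_t(\eta_{2k-1}-\eta_{2k})+\eta_t(H_{2k}-H_{2k-1})\ge0.
$$
Then $|\delta_{2k-1}-\delta_{2k}|\lesssim\chi_k$ and $|\kappa_{2k-1}-\kappa_{2k}|\lesssim\delta\chi_k$. Since $w_{2k-1}+w_{2k}=2$, we get
$$
\begin{aligned}
\theta^w_{2k}={}&\big(\mathrm I-(\delta_{2k-1}+\delta_{2k})A\big)\theta^w_{2k-2}+\frac{w_{2k-1}^2+w_{2k}^2}2(\kappa_{2k-1}+\kappa_{2k})\beta\\
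&-w_{2k-1}S_{2k-1}-w_{2k}S_{2k}+M_{2k-1}+M_{2k}+O_q\big(\delta\sigma r+\chi_k(\sigma+\delta)\big).
\end{aligned}
$$

**Summation.** A1 implies $\langle Ax,x\rangle\ge4a\|x\|^2$, so $\|P_k\|\le e^{-(n-k)\delta/C}$ for large $t$. Unroll the last recursion over $\mathcal K_t$. The initial term is $O_q(e^{-t\delta/C})=O_q(\delta^2)$. The martingale terms contribute $O_q(\sigma r)$ by (T1). The errors $O_q(\delta\sigma r)$ contribute $O_q(\sigma r)$ by Minkowski's inequality.

Both $\eta_s$ and $H_s$ are monotone. Hence the sum of $\chi_k$ over any $\lceil1/\delta\rceil$ consecutive indices of $\mathcal K_t$ is $\lesssim t^{-1}+\eta_t\lesssim\delta$, where $\eta_t$ accounts for the rounding of $H_s$. Therefore
$$
\sum_{k\in\mathcal K_t}\|P_k\|\chi_k(\sigma+\delta)\lesssim\delta(\sigma+\delta)\lesssim\sigma r.\qquad\square
$$

## B Multiplier Bootstrap Validity

### B.1 Proof of Theorem 1

We may assume that $t$ is large and $r=r_t\le1$, since otherwise the bound is trivial. All sums are over $\mathcal K_t$.

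**Covariance.** The vectors $S_s$ are independent and centered, with covariance $\delta_s\sigma_s^2\Sigma_*$. Also,
$$
\|X_k\|_q+\|Y_k\|_q\lesssim\sigma\sqrt\delta\,e^{-(n-k)\delta/C}. \tag{12}
$$
For the last $\lceil1/\delta\rceil$ indices $k$, the smallest singular value of $P_k$ is at least $(1-C\delta)^{\lceil1/\delta\rceil}\gtrsim1$. Thus $\lambda_{\min}(\Sigma_t)\gtrsim1$.

**Real world.** By (T2) and (12),
$$
\mathsf d_{\mathsf C}\Big(\sigma^{-1}\sum X_k,\ \mathcal N(0,\Sigma_t)\Big)\lesssim\sqrt\delta .
$$

**Bootstrap world.** Given the data, $\sigma^{-1}\sum\xi_kY_k$ has covariance $\Sigma^{\mathsf b}_t=\sigma^{-2}\sum Y_kY_k^\top$. This is a sum of independent matrices, with mean $\Sigma_t$. By (T1) for the Frobenius norm and by (12), $\Sigma^{\mathsf b}_t-\Sigma_t=O_q(\sqrt\delta)$.

If $\|\Sigma^{\mathsf b}_t-\Sigma_t\|\le\lambda_{\min}(\Sigma_t)/2$, then (T2) and (T3) give
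$$
\mathsf d^{\mathsf b}_{\mathsf C}\Big(\sigma^{-1}\sum\xi_kY_k,\ \mathcal N(0,\Sigma_t)\Big)\lesssim\sum\|Y_k/\sigma\|^3+\|\Sigma^{\mathsf b}_t-\Sigma_t\| .
$$
Otherwise this inequality holds because its left side is at most one. Its right side has $L^p$ norm $\lesssim\sqrt\delta$.

**Remainders.** Let $\sigma R$ be either remainder in (4), so that $R=O_q(r)$. Markov's inequality with $q=p/\epsilon$ gives
$$
\big\|\mathbb P^{\mathsf b}(\|R\|>r^{1-\epsilon})\big\|_p\le\mathbb P(\|R\|>r^{1-\epsilon})^{1/p}\lesssim r .
$$
Apply (T4) with $z=r^{1-\epsilon}$ in both worlds. The convex distance is invariant under invertible affine maps, and $\sqrt\delta\le r$, so the theorem follows. $\square$

### B.2 Proof of Corollary 1

Again assume that $t$ is large and $r\le1$. Let $\Psi$ be the distribution function of $u^\top G_t$. Apply Theorem 1 with $\epsilon/2$ and $p=2/\epsilon$. By Markov's inequality, $\mathsf d^{\mathsf b}_{\mathsf C}(\theta^{\mathsf b}_t-\theta_t,G_t)\le r^{1-\epsilon}$ outside an event of probability $O(r)$.

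When this bound holds, $|\Psi(\hat q_\alpha)-\alpha|\le r^{1-\epsilon}$ for every $\alpha$. Theorem 1 also shows that $\Psi(u^\top(\theta_t-\theta_\star))$ is within Kolmogorov distance $O(r^{1-\epsilon})$ of the uniform law. These two facts give the coverage. The first also gives the length, because $\|\Sigma_t\|\lesssim1$ by (12). $\square$

## C Proofs of the Lower Bounds

In this appendix, write
$$
\eta=\eta_t,\qquad\delta=\delta_t,\qquad\tau=\mu\delta,\qquad\varsigma=\rho^2\tau,\qquad\bar{\mathsf d}=\mathbb E\,\mathsf d_t .
$$
Since $\gamma_H>0$, we have $\eta=o(\tau)$. Also, $\mu\delta_s=(1+o(1))\tau$ uniformly for $0\le t-s\le M/\tau$, for each fixed $M$. Constants do not depend on the multipliers.

### C.1 Runs with a fixed array

Fix a deterministic admissible array $w$, and set
$$
\alpha^c_{s,h}=\mu\eta_sw^c_{s,h},\qquad\tau^c_s=\sum_h\alpha^c_{s,h}\le\frac1{400},\qquad u_s=\sum_{i=s+1}^t\mathbb E_c[\tau^c_i].
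$$
The first coordinate of $\theta^w_t=(y^w_t,x^w_t)$ is a linear form $y^w_t=\langle k(w),Z'\rangle$ in the array of noises $Z'$. Its coefficients are
$$
k^c_{s,h}=\frac{\alpha^c_{s,h}}{16N}\prod_{j>h}\Big(1-\frac{\alpha^c_{s,j}}{16}\Big)\Pi_s,\qquad\Pi_s=\prod_{i=s+1}^t\mathbb E_c[G^c_i],\qquad G^c_s=\prod_h\Big(1-\frac{\alpha^c_{s,h}}{16}\Big).
$$
Telescoping gives
$$
K^c_s:=\sum_hk^c_{s,h}=\frac{(1-G^c_s)\Pi_s}N,\qquad\Pi_s=1-\sum_{i>s}\sum_cK^c_i. \tag{13}
$$
Let $v(w)=\|k(w)\|^2$. The coefficients are nonnegative and sum to at most one, so $v(w)\le1$. Since $\mathbb E_c[G^c_i]\ge1-\mathbb E_c[\tau^c_i]/16\ge e^{-\mathbb E_c[\tau^c_i]/8}$, we have
$$
\sum_{s,h,c}(\alpha^c_{s,h})^2e^{-u_s/4}\lesssim v(w). \tag{14}
$$
For $w=\mathbf 1$ we have $\Pi_s\le e^{-u_s/16}$, so $v(\mathbf 1)\lesssim\sum_s\eta_s\delta_se^{-u_s/8}\lesssim\eta$.

The purpose of the coordinate $y$ is that its variance $v(w)$ controls all errors in the other coordinates. To state this, define an auxiliary process with $V_0=0$. In round $s$, choose an agent $c_s$ uniformly and independently, and follow its flow (5) for time $\tau^{c_s}_s$ to obtain $V_s$. This process stays in $[-1,1]^3$. Write $\mathsf E$ and $\mathsf{Var}$ for moments over the choices $c_s$.

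**Lemma 2.** *Let $\bar x(w)=\mathbb E\,x^w_t$. Then*
$$
\|\bar x(w)-\mathsf E\phi(V_t)\|\lesssim v(w),\qquad\mathbb E\|x^w_t-\bar x(w)\|^2\lesssim v(w).
$$

*Proof.* We have $\langle B_cx,x\rangle\ge\frac34\|x\|^2$ and $\|B_c\|\le13$. Hence $\|\mathrm I-\alpha B_c\|\le e^{-\alpha/2}$ for $0\le\alpha\le1/400$. Round $s$ therefore contracts by a factor at most $\mathbb E_c[e^{-\tau^c_s/2}]\le e^{-\mathbb E_c[\tau^c_s]/4}$. The second bound follows from independence of the noises and (14).

The flow (6) is affine. Thus $\mathsf E\phi(V_s)$ is obtained from $\mathsf E\phi(V_{s-1})$ by running (6) for time $\tau^c_s$ and averaging over $c$. These exact trajectories stay in the convex hull of $\phi([-1,1]^3)$, which is bounded. The mean of the weighted run follows the same scheme with Euler steps of sizes $\alpha^c_{s,h}$. Each step has local error $O((\alpha^c_{s,h})^2)$, and later rounds multiply this error by at most $e^{-u_s/4}$. Now apply (14). $\square$

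Let $Q_{ij}=1/(i+j)$ for $1\le i,j\le3$. This is the Gram matrix of the functions $e^{-iu}$ in $L^2(0,\infty)$, so it is positive definite. Put $\psi(V)=V^\top Q^{-1}V$.

**Lemma 3.** *For $w=\mathbf 1$,*
$$
\mathsf E V_tV_t^\top=\varsigma(Q+o(1)),\qquad\mathsf E\psi(V_t)=(3+o(1))\varsigma,\qquad\mathsf E\psi(V_t)^2=(15+o(1))\varsigma^2 .
$$

*Proof.* Here $V_t=\sum_s\rho_{c_s}z_s$, where the vectors $z_s$ are deterministic, with coordinates $i^{-1}(1-e^{-i\mu\delta_s})e^{-iu_s}$. The summands are independent and centered.

The rounds with $t-s>M/\tau$ contribute at most $Ce^{-M/C}+o(1)$ to $\tau^{-1}\sum_sz_sz_s^\top$. The other rounds give Riemann sums for $\int_0^Me^{-(i+j)u}\,du$. Letting $M\to\infty$ proves the first claim, and the second follows.

The fourth cumulants of $V_t$ are $O(\sum_s\|z_s\|^4)=O(\tau^3)$. Its fourth moments are therefore Gaussian up to $O(\tau^3)$. A $\chi^2_3$ variable has second moment $15$, which gives the last claim. $\square$

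For a linear form $\ell$ on $\mathbb R^{34}$, define the mismatch
$$
\Delta_\ell(w)=\ell\big(\bar x(w)-2\bar x(\mathbf 1)\big).
$$
This is the mean of $\ell(x^w_t-x_t)$ minus the mean of $\ell(x_t)$, where $x_t=x^{\mathbf 1}_t$.

Let $\ell_*$ be the linear form with $\ell_*(\phi(V))=\psi(V)^2-12\varsigma\psi(V)$. Its norm is bounded in $t$, and $\ell_*(\phi(V))\ge-36\varsigma^2$ for every $V$. For $w=\mathbf 1$, Lemma 3 gives $\mathsf E\ell_*(\phi(V_t))=(-21+o(1))\varsigma^2$. Since $-36+2\cdot21=6$, Lemma 2 shows that, for large $t$ and **every** admissible $w$,
$$
\Delta_{\ell_*}(w)\ge5\varsigma^2-C\big(v(w)+\eta\big). \tag{15}
$$

### C.2 Two consequences of a small bootstrap error

Now let $w$ be random. On convex sets, the unconditional laws of $\theta^{\mathsf b}_t-\theta_t$ and $\theta_t$ differ by at most $\bar{\mathsf d}$. Given $w$, the first of these vectors is Gaussian.

Let $\bar x_1$ and $\bar x_{11}$ be the coordinates of $\bar x$ indexed by $\nu=(1,0,0)$ and $\nu=(2,0,0)$. Set
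$$
J=1+\eta^{-1}\big(\|k(w)-k(\mathbf 1)\|^2+\bar x_1(w)^2\big),
$$
so that $v(w)\lesssim\eta J$. Let $\Phi$ be the standard normal distribution function.

**Lemma 4.** *For all $z>0$,*
$$
\mathbb P(J>z)\lesssim\bar{\mathsf d}+e^{-z/C}. \tag{16}
$$
*For every linear form $\ell$ with $\|\ell\|\lesssim1$, there is $\mathsf s(w)>0$ with $\eta\le\mathsf s(w)^2\lesssim\eta J$ such that*
$$
\bar{\mathsf d}\ge\mathbb E\big[\Phi\big(\Delta_\ell(w)/\mathsf s(w)\big)-\tfrac12\big]. \tag{17}
$$

*Proof.* Given $w$, the variable $|y^w_t-y_t|$ is at least $\|k(w)-k(\mathbf 1)\|$ with probability at least $0.3$. Also $\bar x_1(\mathbf 1)=0$, because $\mathbb E_c[\rho_c]=0$. By symmetry, the $(1,0,0)$ coordinate of $x^w_t-x_t$ has absolute value at least $|\bar x_1(w)|$ with probability at least $1/2$. The two corresponding coordinates of $\theta_t$ are centered Gaussians with variance $\lesssim\eta$. Comparing the two laws on slabs proves (16).

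For (17), compare the laws on the half-space $\{\ell(x)\ge\ell(\bar x(\mathbf 1))+\sqrt\eta\,z\}$, and average over $z\sim\mathcal N(0,1)$. Under the law of $\theta_t$, the average probability is $1/2$. Under the law of $\theta^w_t-\theta_t$ it is $\Phi(\Delta_\ell(w)/\mathsf s(w))$, where
$$
\mathsf s(w)^2=\eta+\operatorname{Var}\big(\ell(x^w_t-x_t)\mid w\big).
$$
Lemma 2 bounds this variance. $\square$

We will use $\Phi(z)-\frac12\ge\frac13\min\{1,z\}$ for $z\ge0$, and $|\Phi(z)-\frac12|\le\min\{1,|z|\}$ for all $z$.

### C.3 The second-order obstruction

**Lemma 5.** *If $\gamma_H>\gamma_\eta/2$, then $\bar{\mathsf d}\gtrsim\min\{1,\delta^2/\sqrt\eta\}$ for large $t$, uniformly over admissible arrays.*

*Proof.* Here $\delta^2/\eta$ grows polynomially in $t$. We may assume that $\bar{\mathsf d}$ is below a small constant. Then (16) gives a constant $J_0$ with $\mathbb P(J\le J_0)\ge1/2$.

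By (15), for large $t$ we have $\Delta_{\ell_*}\ge4\varsigma^2$ on $\{J\le J_0\}$, and $\Delta_{\ell_*}\ge0$ on $\{J\le\delta^2/(C\eta)\}$. Hence (16) and (17) give
$$
\bar{\mathsf d}\ge C^{-1}\min\{1,\delta^2/\sqrt\eta\}-C\bar{\mathsf d}-Ce^{-\delta^2/(C\eta)} .
$$
The last term decays faster than every power of $t$. Rearranging proves the lemma. $\square$

**Proof of Theorem 2(b).** Here $\eta/\delta^4\to0$. For $R\ge1$, consider the convex set
$$
\mathcal B=\big\{(y,x):|y|\le R\sqrt\eta,\ \ \ell_*(x)\le\ell_*(\bar x(\mathbf 1))+\varsigma^2\big\}.
$$
By Lemma 2 and Chebyshev's inequality, $\mathbb P(\theta_t\notin\mathcal B)\lesssim R^{-2}+\eta/\delta^4$.

Now condition on $w$. If $\|k(w)-k(\mathbf 1)\|\ge R^2\sqrt\eta$, then (T5) bounds the probability of $\theta^w_t-\theta_t\in\mathcal B$ by $2/R$. Otherwise $v(w)\lesssim R^4\eta$, so (15) gives $\Delta_{\ell_*}(w)\ge4\varsigma^2$ for large $t$. Chebyshev's inequality then bounds the same probability by $CR^4\eta/\delta^4$.

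Let $t\to\infty$ and then $R\to\infty$. The argument uses only Section C.1 and (T5). Both apply to the uniform noise, which is log-concave and has the same mean and covariance. $\square$

### C.4 Nearly constant round totals miss the drift

For fixed $M$, let $I$ be the set of the last $\lceil M/\tau\rceil$ rounds. Put $\lambda=\delta/\sqrt\eta$.

**Lemma 6.** *Consider admissible arrays along a sequence $t\to\infty$. Suppose that, for every fixed $M$,*
$$
\sum_{s\in I}\sum_c(\tau^c_s-\tau)^2=o_{\mathbb P}(\tau). \tag{18}
$$
*Then $\liminf\bar{\mathsf d}/\min\{1,\lambda\}>0$.*

*Proof.* Suppose not, and pass to a subsequence with $\bar{\mathsf d}=o(\min\{1,\lambda\})$. By (16), $J=O_{\mathbb P}(1)$.

Let $U_s$ be the first coordinate of $V_s$. It satisfies $U_s=U_{s-1}+(1-e^{-\tau_s^{c_s}})(\rho_{c_s}-U_{s-1})$. The law of total variance gives
$$
\mathsf{Var}\,U_t=\sum_s\Gamma_s\prod_{i>s}\mathbb E_c[e^{-2\tau^c_i}],\qquad\Gamma_s=\operatorname{Var}_c\big[(1-e^{-\tau^c_s})(\rho_c-\mathsf EU_{s-1})\big], \tag{19}
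$$
where $\operatorname{Var}_c$ is the variance over a uniform agent.

By Cauchy–Schwarz, $\Gamma_s\le4H_t\mathbb E_c[\sum_h(\alpha^c_{s,h})^2]$. The product in (19) is at most $e^{-u_s}$. By (14), for any $s_0\le t$, the rounds $s\le s_0$ therefore contribute at most
$$
CH_tv(w)e^{-3u_{s_0}/4}\lesssim\tau Je^{-3u_{s_0}/4}. \tag{20}
$$
Lemma 2 and $v(w)\le1$ give $(\mathsf EU_t)^2\lesssim\bar x_1(w)^2+v(w)\lesssim\eta J$. Using Lemma 2 again, and (20) with $s_0=t$, we obtain
$$
\bar x_{11}(w)\le\mathsf{Var}\,U_t+C\eta J\lesssim\tau J. \tag{21}
$$

We now sharpen this with (18). By Cauchy–Schwarz, $\sum_{s\in I}\sum_c|\tau^c_s-\tau|=o_{\mathbb P}(1)$. Hence the product in (19) equals $e^{-2(t-s)\tau+o_{\mathbb P}(1)}$, uniformly over $s\in I$. Adding a constant does not change $\operatorname{Var}_c$, so
$$
\sqrt{\Gamma_s}\le\rho\tau+2\max_c|\tau^c_s-\tau|+\tau^2 .
$$
By Minkowski's inequality, the rounds in $I$ contribute at most
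$$
(1+o_{\mathbb P}(1))\Big(\frac{\rho\tau}{\sqrt{1-e^{-2\tau}}}+o_{\mathbb P}(\sqrt\tau)\Big)^2=\frac\varsigma2+o_{\mathbb P}(\tau).
$$
By (20), the earlier rounds contribute at most $C\tau Je^{-M/2}$ with probability tending to one. Since $M$ is arbitrary and $\eta=o(\tau)$, (21) gives $\bar x_{11}(w)\le\varsigma/2+o_{\mathbb P}(\tau)$. On the other hand, Lemmas 2 and 3 give $\bar x_{11}(\mathbf 1)=\varsigma/2+o(\tau)$.

Take $\ell(x)=-x_{11}$. The event $\mathcal E=\{\Delta_\ell<\varsigma/4\}$ has probability tending to zero, and (21) gives $\Delta_\ell\ge-C\tau J$ always. For a suitable constant $J_0$, the event $\mathcal E^{\mathsf c}\cap\{J\le J_0\}$ has probability at least $1/2$ for large $t$. Thus (17) yields
$$
\bar{\mathsf d}\ge C^{-1}\min\{1,\lambda\}-\mathbb E\big[\mathbb 1_{\mathcal E}\min\{1,C\lambda J\}\big].
$$
By (16), the last expectation is at most
$$
C\bar{\mathsf d}+C\int_0^1\min\big\{\mathbb P(\mathcal E),e^{-z/(C\lambda)}\big\}\,dz .
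$$
The integral is at most $\mathbb P(\mathcal E)=o(1)$. It is also $o(\lambda)$, by the substitution $z=\lambda z'$ and dominated convergence. Hence $\bar{\mathsf d}\gtrsim\min\{1,\lambda\}$, a contradiction. $\square$

**Proof of Theorem 2(c).** For these multipliers, $\mathbb E(\tau^c_s-\mu\delta_s)^2\lesssim\eta_s^2H_s$. The sum over $s\in I$ and $c$ is $O(\eta)=o(\tau)$. Since $\mu\delta_s=(1+o(1))\tau$ on $I$, condition (18) holds, and Lemma 6 applies. $\square$

### C.5 Proof of Theorem 2(a)

If $\gamma_H\le\gamma_\eta/2$, then $\delta^2/\sqrt\eta\lesssim\sqrt\delta$. In view of Lemma 5, it therefore remains to prove $\inf\|\mathsf d_t\|_2\gtrsim\sqrt\delta$ for every $\gamma_H>0$. Suppose instead that $\|\mathsf d_t\|_2=o(\sqrt\delta)$ for some admissible arrays along a sequence $t\to\infty$. By (16), $J=O_{\mathbb P}(1)$. We show that (18) holds.

Fix $M$. Let $\omega=(k(w)-k(\mathbf 1))/\sqrt\eta$ and $g(z)=e^{-z^2/2}$, and set
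$$
T=\mathbb E^{\mathsf b}g(\langle\omega,Z'\rangle)-\mathbb E\,g(y_t/\sqrt\eta).
$$
The function $g$ takes values in $[0,1]$ and its superlevel sets are intervals, so $|T|\le\mathsf d_t$.

Let $\mathsf P$ be the orthogonal projection onto arrays that vanish outside $I$ and are constant in $h$ for each $(s,c)$. Its rank is $N|I|$. The variable $\Xi=\|\mathsf PZ'\|^2-N|I|$ is centered, with variance $2N|I|$. For fixed $\omega$, two Gaussian integrations by parts give
$$
\mathbb E\big[\Xi\,g(\langle\omega,Z'\rangle)\big]=\|\mathsf P\omega\|^2\,\mathbb E\,g''(\langle\omega,Z'\rangle)=-\frac{\|\mathsf P\omega\|^2}{(1+\|\omega\|^2)^{3/2}} .
$$
Average over $w$, and use $1+\|\omega\|^2\le J$. Then
$$
\mathbb E\big[J^{-3/2}\|\mathsf P\omega\|^2\big]\le|\mathbb E[\Xi T]|\le\sqrt{2N|I|}\,\|\mathsf d_t\|_2\to0 .
$$
Thus $\|\mathsf P\omega\|=o_{\mathbb P}(1)$. Since $H_s\le H_t$, it follows that
$$
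\sum_{s\in I}\sum_c\big(K^c_s(w)-K^c_s(\mathbf 1)\big)^2\le\delta\|\mathsf P\omega\|^2=o_{\mathbb P}(\tau). \tag{22}
$$

By (22), Cauchy–Schwarz and the second identity in (13), $\max_{s\in I}|\Pi_s(w)-\Pi_s(\mathbf 1)|=o_{\mathbb P}(1)$. On $I$, the values $\Pi_s(\mathbf 1)$ are bounded below by a positive constant depending on $M$, and $16(1-G^c_s(\mathbf 1))=(1+o(1))\tau$. The first identity in (13) and (22) now give
$$
\sum_{s\in I}\sum_c\big(16(1-G^c_s(w))-\tau\big)^2=o_{\mathbb P}(\tau).
$$
Finally, $1-e^{-\tau^c_s/16}\le1-G^c_s\le\tau^c_s/16$ implies
$$
|\tau^c_s-16(1-G^c_s)|\lesssim(1-G^c_s)^2 .
$$
The squares of these errors sum to at most $C\big(\sum_{s\in I}\sum_c(1-G^c_s)^2\big)^2=O_{\mathbb P}(\tau^2)$. This proves (18).

Lemma 6 then gives $\|\mathsf d_t\|_2\ge\bar{\mathsf d}\gtrsim\min\{1,\delta/\sqrt\eta\}\ge\sqrt\delta$ for large $t$, which contradicts our assumption. $\square$

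## D Technical Results

**(T1)** [Huang et al., 2022, Proposition 4.3, applied to column vectors]. If $q\ge2$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$. In particular, martingale differences satisfy $\|\sum_iY_i\|_q^2\le(q-1)\sum_i\|Y_i\|_q^2$.

**(T2)** [Bentkus, 2005]. If $X_i\in\mathbb R^d$ are independent and centered, and $\Sigma=\sum_i\operatorname{Cov}X_i\succ0$, then
$$
\mathsf d_{\mathsf C}\Big(\sum_iX_i,\ \mathcal N(0,\Sigma)\Big)\le Cd^{1/4}\sum_i\mathbb E\|\Sigma^{-1/2}X_i\|^3 .
$$

**(T3)** [Devroye et al., 2018]. For $\Sigma_1,\Sigma_2\succ0$, the total variation distance between $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ is at most $\frac32\|\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}-\mathrm I\|_{\mathsf F}$.

**(T4)** [Ball, 1993; Bentkus, 2003]. The standard Gaussian measure of the $z$-neighborhood of the boundary of a convex set in $\mathbb R^d$ is at most $C_dz$. Inner and outer parallel sets of a convex set are convex. Hence, for $G\sim\mathcal N(0,\Sigma)$, any random vectors $X,R$ and any $z>0$,
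$$
\mathsf d_{\mathsf C}(X+R,G)\le\mathsf d_{\mathsf C}(X,G)+C_d\lambda_{\min}(\Sigma)^{-1/2}z+\mathbb P(\|R\|>z).
$$

**(T5)** [Lovász and Vempala, 2007, Section 5]. Linear images of log-concave laws are log-concave. A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$.
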